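\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mP}{\mathbb P}
\newcommand{\mE}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{Coarse-to-fine Testing Nearly Matches Every\\ Familywise Error Procedure under Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether one procedure can extract all the power that the clustering of active hypotheses makes available under familywise error rate (FWER) control, without being told how they cluster. We construct a coarse-to-fine procedure with finite-sample FWER at most $\alpha$ whose average power is within $\alpha+o(1)$ of that of every level-$\alpha$ competitor. The competitor is evaluated after an arbitrarily small fraction of the effects has been erased at random. Neither the erasure nor the term $\alpha$ can be dropped. The result holds for independent normal means, and for linear regression with independent Gaussian covariates and a known noise level that no single effect exceeds. It requires that the number $K$ of active hypotheses grow and that the logarithms of the effect sizes be $o(\sqrt{\log K})$. For a balanced hierarchy of cells of bounded depth, the guarantee holds at each individual configuration of effects, against all procedures that respect the symmetries of the hierarchy, including those tuned to that configuration. For normal means this procedure runs in quadratic time. For arbitrarily overlapping cells, the guarantee holds on average over an unknown number of randomly placed active cells, provided $K$ is not extremely small relative to the size of the problem. The starting point is a non-parametric reduction: when inactive coordinates are independent of the other data, every FWER procedure can be imitated by a coarse-to-fine one at a constant multiple of its level.
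\end{abstract}

\section{Introduction}
\label{sec:intro}

A large family of null hypotheses $(H_0(v),v\in V)$ is to be tested, and the aim is to recover as much as possible of the set $A$ of false, or ``active'', ones. In a genome-wide association study, $V$ indexes genetic variants, and one expects the active variants to be concentrated in a few genes or pathways. We call such groups of hypotheses ``cells''. A procedure reports a set $\hat A\subset V$, and we judge it by two quantities.

\medskip\noindent
{\bf FWER:} the probability that $\hat A$ contains an inactive index. It must be at most $\alpha$ for every configuration of effects, clustered or not.

\medskip\noindent
{\bf Power:} the expected number of active indices in $\hat A$, divided by the expected number $K$ of active indices.

\medskip\noindent
{\bf Coarse-to-fine Testing:} Lahouel, Geman and Younes \cite{LGY} showed that clustering can be turned into power for the individual hypotheses. They screen the cells and then test the members of the surviving cells with a threshold more liberal than that of Bonferroni and Holm \cite{Holm}. Their method needs a known or estimated bound on the number $J$ of active cells, and it pays for using the same data in both steps. They single out overlapping cells as the main open challenge.

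Behind these issues is a more basic question. A comparison with Bonferroni does not tell us how much of the available gain has been obtained, or whether a coarse step followed by a Bonferroni step is the right architecture at all. An FWER procedure may be an arbitrary function of the data, and it may be designed for the true number of active cells and the true effects. We compare coarse-to-fine testing with this entire class.

Our coarse step splits the hypotheses at random into $L$ folds and chooses the rejection regions in each fold from the other folds. For normal means with p-values $p_v$, the procedure that we propose rejects $H_0(v)$, for $v$ in the fold $F$, when
\begin{equation}
\label{eq:rule}
p_v\le \frac{\alpha}{L}\,\frac{q_v}{\sum_{u\in F}q_u}.
\end{equation}
Here $q_v$ is the posterior probability that $v$ is active, computed from data outside $F$ under a fixed working prior. FWER control does not depend on this prior being correct.

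\medskip\noindent
{\bf Main Results:} Competitors are evaluated after each effect has been erased independently with probability $\eps=2/L$. Erasure preserves any upper bound on the number of active cells. We assume throughout that the data attached to an inactive index are independent of the remaining data, in the sense of Section \ref{sec:frame}.

\begin{enumerate}
\item \emph{Every procedure can be imitated by a coarse-to-fine one} (Theorem \ref{th:reduce}). Given any level-$\alpha$ procedure and $\delta\in(0,1)$, there is a coarse-to-fine procedure of level $L\alpha/\delta^3$ that detects each index at least as often, up to $\alpha+2\delta$, under every distribution in the model. No parametric assumption is needed.

\item \emph{Optimal testing needs only a rough model of the active set} (Theorem \ref{th:main} and Corollary \ref{cor:Q}). Consider normal means, or Gaussian-design regression with a known noise level that no single effect exceeds. Let $A$ be random, and let $Q$ be a working law for it. One level-$\alpha$ procedure, which depends only on $Q$, comes within $\alpha+o(1)$ of every level-$\alpha$ competitor. This holds when $K\to\infty$, the Kullback--Leibler divergence from the law of $A$ to $Q$ is $o(K\sqrt{\log K})$, and the mean logarithmic effect size is $o(\sqrt{\log K})$.

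\item \emph{A single $Q$ suffices for a given system of cells} (Theorems \ref{th:tree} and \ref{th:overlap}). Keep the models and the conditions on $K$ and the effects from item 2. On a balanced hierarchy of bounded depth, one procedure competes \emph{at each configuration} with every procedure that is symmetric under relabeling of the cells and of their members. The competitor may know the whole configuration up to relabeling, and the error bound does not involve $|V|$ or the cell sizes. For overlapping cells, one procedure competes on average over random placements of $J$ active cells, for all $J$, densities and overlap patterns, when $\log J+\log\log|V|=O(K)$.
\end{enumerate}

The term $\alpha$ and the erasure are both necessary (Remark \ref{rem:sharp}). For normal means, the erasure can nevertheless be removed by averaging over the density of the effects (Corollary \ref{cor:same}).

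\medskip\noindent
{\bf Applications and Related Work:} Learning Bonferroni weights on other folds is the cross-weighting device of Ignatiadis and Huber \cite{IH}, and our proof of validity is theirs. Weights estimated from groups of variants appear in \cite{RDW}. Other ways of using structure under FWER control include hierarchical testing \cite{Mein}, interactive unmasking \cite{DRW}, screening statistics \cite{YG} and co-sufficient weighting in linear models \cite{SJ}. Posterior probabilities under a structured prior are used for the false discovery rate in \cite{SC}.

Existing optimality results are of several kinds. Some optimize within a restricted class, such as weighted rules \cite{Spj,Dob,Dur} or block-separable rules \cite{BOOST}. Others solve for the most powerful FWER procedure under a specified alternative \cite{Rosset,DH}, or show that only closed procedures are admissible \cite{GHS}. Sharp asymptotic boundaries are known for unstructured sparse sequences under false discovery criteria \cite{ACR}, and for global detection with blocks \cite{KW}. We know of no earlier procedure shown to compete with all FWER procedures under unknown clustering. The benchmark in item 3 is the symmetric oracle of compound decision theory \cite{Robbins,Wein}.

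Our proofs use three known tools: Hoeffding's projection \cite{Hoeff}, Barron's use of the chain rule to bound Bayesian prediction error \cite{Barron}, and the dimension-free anti-concentration inequality of Eldan and Lee \cite{EL} and Lehec \cite{Lehec}. Nullifying a covariate by resampling it is familiar from \cite{CFJL}. Our prior on trees is a hierarchical form of the sparsity priors in \cite{CvdV}.

\medskip\noindent
{\bf Organization of the Paper:} Section \ref{sec:frame} defines the framework. Section \ref{sec:np} contains the reduction and the posterior procedure, and Section \ref{sec:model} proves the comparison at equal levels in Gaussian models. Section \ref{sec:cells} treats nested and overlapping cells. Limitations are collected in the Discussion.

\section{Coarse-to-fine framework}
\label{sec:frame}

Let $V$ be finite, with $m=|V|$. The data are $U=(Y,(X_v)_{v\in V})$, with values in standard Borel spaces. The common variable $Y$, for example a phenotype, may be absent. Each $v$ has a known reference distribution $\gamma_v$, which may depend on $Y$. Under a law $P$, the index $v$ is \emph{inactive} if the conditional distribution of $X_v$ given $(Y,X_{V\setminus v})$ is $\gamma_v$. The other indices form the active set $A=A(P)$.

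For $H\subset V$, let $U^H$ be obtained from $U$ by replacing the $X_v$, $v\in H$, with conditionally independent draws from the $\gamma_v$. We say that $H$ has been \emph{erased}. All of $H$ is inactive under the law $P^H$ of $U^H$. We assume that the model $\cP$ is closed under erasure: $P^H\in\cP$ whenever $P\in\cP$.

Independent p-values with uniform nulls fit this description, as do the two Gaussian models of Section \ref{sec:model}. So does permutation testing with i.i.d.\ observations, independent covariates and an arbitrary response. In that case $Y$ consists of the responses and the unordered values of each covariate, and $\gamma_v$ is uniform over the rearrangements of covariate $v$.

A procedure is a measurable, possibly randomized, map $U\mapsto\hat B\subset V$. It has level $\alpha\in(0,1)$ if
\[
\FWER(\hat B)=\sup_{P\in\cP}P\big(\hat B\not\subset A(P)\big)\le\alpha .
\]
For a prior $\pi$ on $\cP$, possibly a point mass, we write $\mP_\pi$ and $\mE_\pi$ for probability and expectation when $P\sim\pi$ and $U\sim P$. We set $K=\mE_\pi|A|$ and assume $K>0$. Let $H$ contain each index independently with probability $\eps$, independently of everything else. The power after erasure is
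\begin{equation}
\label{eq:pow}
\Pow_\eps(\hat B,\pi)=\frac{\mE_\pi|\hat B(U^H)\cap (A\setminus H)|}{(1-\eps)K}
=\frac1K\sum_{v\in V}\mP_\pi\big(v\in A,\ v\in\hat B(U^{H\setminus v})\big).
\end{equation}
The ordinary power is $\Pow=\Pow_0$.

Fix an integer $L\ge3$ and put $\eps=2/L$. Give each index an independent uniform mark $\omega_v$ on the circle $\mathbb R/\mathbb Z$. For $l\in\mathbb Z/L\mathbb Z$ and $s\in[0,1]$, define
\[
F_l=\Big\{v:\omega_v\in\Big[\frac lL,\frac{l+1}L\Big)\Big\},\qquad
S_l(s)=\Big\{v:\omega_v\notin\Big[\frac lL,\frac{l+1+s}L\Big)\Big\}.
\]
Thus $S_l(0)$ omits the fold $F_l$, and $S_l(1)$ also omits $F_{l+1}$.

A \emph{coarse-to-fine procedure} has the form $\hat A=\{v:X_v\in\Gamma_v\}$, where, for $v\in F_l$, the region $\Gamma_v$ is determined by the marks, auxiliary randomness and $(Y,X_{S_l(0)})$. It has \emph{budget} $b$ if, always,
\[
\sum_{v\in F_l}\gamma_v(\Gamma_v)\le b/L\quad\text{for every }l.
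\]
We call it \emph{separated} if these regions depend only on the marks and $(Y,X_{S_l(1)})$. Discarding a cell amounts to giving its members empty regions.

\begin{proposition}
\label{prop:valid}
A coarse-to-fine procedure with budget $b$ satisfies $\mE|\hat A\setminus A|\le b$ under every law. In particular, $\FWER(\hat A)\le b$.
\end{proposition}
\begin{proof}
The region $\Gamma_v$ does not involve $X_v$. For inactive $v$, conditioning on everything else gives $\mP(v\in\hat A)=\mE\gamma_v(\Gamma_v)$. Sum over the inactive indices.
\end{proof}

\section{Non-parametric coarse-to-fine testing}
\label{sec:np}

\subsection{Reduction of an arbitrary procedure}

FWER control does not bound the sum of the individual error probabilities, since errors may occur in large batches. What it does bound is the total influence of the individual coordinates on the event that an error occurs. This is enough to extract a Bonferroni budget.

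\begin{theorem}
\label{th:reduce}
Let $\hat B$ have level $\alpha$, and let $\delta\in(0,1)$. There is a separated coarse-to-fine procedure $\hat A$ with budget $L\alpha/\delta^3$ such that, for all $P\in\cP$ and $v\in V$,
\[
P\big(v\in\hat B(U^{H\setminus v})\big)\le P(v\in\hat A)+\alpha+2\delta,
\]
where $H$ is as in \eqref{eq:pow}. Hence $\Pow_\eps(\hat B,\pi)\le\Pow(\hat A,\pi)+\alpha+2\delta$ for every $\pi$.
\end{theorem}

\begin{proof}
First fix a deterministic $H\subset V$ and the value of $(Y,X_{H^c})$. Let $h(x_H)$ be the probability, over the randomization of $\hat B$, that $\hat B(Y,X_{H^c},x_H)$ meets $H$. Write $\gamma_H=\bigotimes_{u\in H}\gamma_u$ and set
\[
a=\int h\,d\gamma_H,\qquad f_v(x_v)=\int h\,d\gamma_{H\setminus v}\quad(v\in H).
\]
In $L^2(\gamma_H)$, the function $f_v-a$ is the projection of $h-a$ on the centered functions of $x_v$. These subspaces are mutually orthogonal and $0\le h\le1$, so Bessel's inequality gives
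\[
\sum_{v\in H}\int(f_v-a)^2\,d\gamma_v\le\int(h-a)^2\,d\gamma_H\le a.
\]
Put $\Gamma_v^H=\{f_v>a+\delta\}$ if $a\le\alpha/\delta$, and $\Gamma_v^H=\emptyset$ otherwise. These regions depend only on $(Y,X_{H^c})$. By Chebyshev's inequality,
\begin{equation}
\label{eq:cheb}
\sum_{v\in H}\gamma_v(\Gamma^H_v)\le\alpha/\delta^3 .
\end{equation}

Since $P^H\in\cP$ and $H$ is inactive under $P^H$, we have $\mE_Pa=P^H(\hat B\cap H\ne\emptyset)\le\alpha$. Therefore $P(a>\alpha/\delta)\le\delta$. For $v\in H$, rejecting $v$ implies meeting $H$, so
\[
P\big(v\in\hat B(U^{H\setminus v})\mid U\big)\le f_v(X_v)\le a+\delta+\one_{X_v\in\Gamma_v^H}+\one_{a>\alpha/\delta}.
\]
Taking expectations, we obtain
\begin{equation}
\label{eq:fixedH}
P\big(v\in\hat B(U^{H\setminus v})\big)\le P(X_v\in\Gamma^H_v)+\alpha+2\delta .
\end{equation}

For $v\in F_l$, now take $\Gamma_v=\Gamma_v^{H_l}$ with $H_l=F_l\cup F_{l+1}$. The resulting procedure is separated, and \eqref{eq:cheb} gives its budget. Conditionally on $\omega_v$, the set $H_l\setminus v$ contains each other index independently with probability $\eps$. Averaging \eqref{eq:fixedH} over the marks proves the first claim. The second follows from \eqref{eq:pow}.
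\end{proof}

\subsection{Posterior scores}

The procedure just obtained depends on $\hat B$. We now define a single procedure that makes almost all the discoveries of every separated procedure with a small budget.

From now on, assume that the laws in $\cP$ have jointly measurable densities with respect to $\lambda(dy)\prod_v\gamma_v(dx_v)$, for some $\sigma$-finite $\lambda$. Given a prior $\Pi$, a set $S$ and $v\notin S$, define $q_v$ and the function $e_v$ by
\begin{equation}
\label{eq:eq}
\mP_\Pi(v\in A,\ X_v\in dx\mid Y,X_S)=e_v(x)\,\gamma_v(dx),\qquad q_v=\int e_v\,d\gamma_v .
\end{equation}
We set both to zero where the conditioning is undefined. Thus $q_v$ is the posterior probability that $v$ is active. Under $\mP_\Pi$, the conditional density of $X_v$ given $(Y,X_S)$ is $1-q_v+e_v$. Write $q(F)=\sum_{u\in F}q_u$.

A \emph{working prior} is a prior $\Pi$ with $\mE_\Pi e^{|A|}\le2$. Draw $\zeta$ uniformly from $[0,1]$. For $v\in F_l$, compute \eqref{eq:eq} with $S=S_l(\zeta)$ and let
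\[
\Gamma_v=\{x:e_v(x)>L\,q(F_l)/\alpha\}.
\]
Call this procedure $\hat A_\Pi$. Markov's inequality gives $\gamma_v(\Gamma_v)\le\alpha q_v/(Lq(F_l))$, with $0/0=0$. So $\hat A_\Pi$ has budget $\alpha$, whatever the working prior.

For a second prior $\pi$, let $R=R(\pi,\Pi)$ be the Kullback--Leibler divergence of the law of $U$ under $\mP_\pi$ from its law under $\mP_\Pi$. Let $d(v,S)$ be the corresponding divergence between the conditional laws of $X_v$ given $(Y,X_S)$, averaged under $\mP_\pi$. The random choice of $\zeta$ serves to make the next lemma true.

\begin{lemma}
\label{lem:chain}
We have $\mE\sum_l\sum_{v\in F_l}d(v,S_l(\zeta))\le LR$.
\end{lemma}
\begin{proof}
Let $T_v(t)$ contain each index other than $v$ independently with probability $t$. Reveal $Y$, and then the $X_v$ in the order of independent uniform times. The chain rule for divergence, averaged over these times, gives
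\[
\sum_v\int_0^1\mE\,d(v,T_v(t))\,dt\le R .
\]
Given $\omega_v$ and $\zeta$, the set $S_l(\zeta)$ attached to the fold of $v$ is distributed as $T_v(t)$ with $t=1-(1+\zeta)/L$. This $t$ has density at most $L$, and the integrand is nonnegative.
\end{proof}

\begin{theorem}
\label{th:adapt}
Let $\Pi$ be a working prior. Let $\hat A'$ be any separated procedure with budget $b\in(0,\alpha)$ that uses the same marks as $\hat A_\Pi$. For every prior $\pi$,
\[
\mE_\pi|\hat A'\setminus\hat A_\Pi|\le\frac{2L(R+1)}{\log(\alpha/b)} .
\]
\end{theorem}
\begin{proof}
Assume $R<\infty$ and put $M=\alpha/b$. We use the variational inequality
\begin{equation}
\label{eq:DV}
\int g\,d\mu\le\KL(\mu\|\mu')+\log\int e^g\,d\mu' .
\end{equation}
Fix $l$, and condition on the marks, on $\zeta$ and on $(Y,X_S)$, where $S=S_l(\zeta)\supset S_l(1)$. For $v\in F_l$, the regions $\Gamma'_v$ of $\hat A'$ and $\Gamma_v$ of $\hat A_\Pi$ are then fixed. Let $E_v=\Gamma_v'\setminus\Gamma_v$, and let $\mu_v$ and $\mu'_v$ be the conditional laws of $X_v$ under $\mP_\pi$ and $\mP_\Pi$.

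On $E_v$, the density of $\mu'_v$ is at most $1+Lq(F_l)/\alpha$. Hence
\[
M\sum_{v\in F_l}\mu'_v(E_v)\le\frac{Mb}{L}\Big(1+\frac{Lq(F_l)}\alpha\Big)=\frac\alpha L+q(F_l).
\]
Inequality \eqref{eq:DV} with $g=\one_{E_v}\log M$ gives
\[
\mu_v(E_v)\log M\le\KL(\mu_v\|\mu'_v)+M\mu'_v(E_v).
\]
Summing over $v$ and $l$, taking expectations and using Lemma \ref{lem:chain}, we find
\[
\log M\cdot\mE_\pi|\hat A'\setminus\hat A_\Pi|\le LR+\alpha+\sum_l\mE_\pi q(F_l).
\]

For fixed marks and $\zeta$, we have $q(F_l)\le g:=\mE_\Pi(|A|\mid Y,X_S)$. By Jensen's inequality, $\mE_\Pi e^g\le\mE_\Pi e^{|A|}\le2$. Applying \eqref{eq:DV} to the two laws of $U$ gives $\mE_\pi q(F_l)\le R+\log2$. The right-hand side above is therefore at most $2L(R+1)$.
\end{proof}

Taking $\delta=\alpha_0^{1/4}$ in Theorem \ref{th:reduce} and applying Theorem \ref{th:adapt} yields a non-parametric comparison with competitors of smaller level.

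\begin{corollary}
If $\hat B$ has level $\alpha_0$ and $L\alpha_0^{1/4}<\alpha$, then for every $\pi$,
\[
\Pow_\eps(\hat B,\pi)\le\Pow(\hat A_\Pi,\pi)+3\alpha_0^{1/4}+\frac{2L(R+1)}{K\log\big(\alpha/(L\alpha_0^{1/4})\big)} .
\]
\end{corollary}

\section{Model-based derivation}
\label{sec:model}

\subsection{Two Gaussian models}

We now close the gap between the two levels. In both of the following models $\gamma_v$ is standard Gaussian, $\theta\in\mathbb R^V$ and $A=\{v:\theta_v\ne0\}$.

\medskip\noindent
{\bf Normal means.} There is no $Y$, and the $X_v\sim\mathcal N(\theta_v,1)$ are independent. Erasing $v$ sets $\theta_v$ to zero.

\medskip\noindent
{\bf Regression.} The vectors $W$ and $X_v$, $v\in V$, are independent $\mathcal N(0,I_n)$, and
\[
Y=n^{-1/2}\sum_v\theta_vX_v+\sigma W,\qquad\sigma>0 .
\]
This is the model of \cite{LGY}, standardized and without intercept. No relation between $n$ and $m$ is assumed. Erasing $v$ sets $\theta_v$ to zero and adds $\theta_v^2/n$ to $\sigma^2$. FWER control is required for all $(\theta,\sigma)$. Power is evaluated at a known noise level, so \emph{all priors have $\sigma=1$}. We also assume that \emph{$|\theta_v|\le\sqrt n$ for all $v$ under $\pi$}, which says that no single covariate contributes more variance than the noise.

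\medskip
In both models, with $\sigma=1$ in the second,
\begin{equation}
\label{eq:klgauss}
\KL(P_\theta\|P_{\theta'})=\|\theta-\theta'\|^2/2 .
\end{equation}
Below, $C$ denotes a universal constant whose value may change from line to line.

\subsection{Reducing the budget}

In regression a rejection region is an arbitrary subset of $\mathbb R^n$, so there is no single threshold to adjust. We use instead the following result, which sharpens a theorem of Eldan and Lee \cite{EL}.

\begin{lemma}[Lehec {\cite[Theorem 4]{Lehec}}]
\label{lem:lehec}
Let $f$ be a smooth positive probability density with respect to the standard Gaussian measure $\gamma$ on $\mathbb R^n$, with $\nabla^2\log f\ge-I_n$. For every $r>1$,
\[
\int_{\{r<f\le er\}}f\,d\gamma\le\frac{C}{\sqrt{\log r}} .
\]
\end{lemma}

\begin{proposition}
\label{prop:shift}
In either Gaussian model, fix $\pi$ and let $\hat A$ be separated with budget $B\ge1$. Let $b,\eta\in(0,1)$ with $\eta K>B$. There is a separated procedure $\hat A'$ with budget $b$ such that
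\[
\Pow(\hat A,\pi)\le\Pow(\hat A',\pi)+2\eta+C\,\frac{1+\log(B/(b\eta))}{\sqrt{\log(\eta K/B)}} .
\]
\end{proposition}
\begin{proof}
For $v\in F_l$, compute $e_v$ and $q_v$ from \eqref{eq:eq}, now under $\pi$ and with $S=S_l(1)$. We first check that Lemma \ref{lem:lehec} applies to $f_v=e_v/q_v$ when $q_v>0$.

Given $\theta$ and $(Y,X_S)$, the variable $X_v$ is Gaussian with covariance $\tau^2I$. For normal means, $\tau^2=1$. For regression, $Y-n^{-1/2}\sum_{u\in S}\theta_uX_u$ is the sum of $n^{-1/2}\theta_vX_v$ and independent Gaussian noise of some variance $s^2\ge1$. So $\tau^2=s^2/(s^2+\theta_v^2/n)\in[1/2,1]$. It follows that $f_v\gamma_v$ is a mixture of Gaussian laws with variances in $[1/2,1]$, and $f_v$ is smooth and positive. The density of each component with respect to $\gamma_v$, multiplied by $e^{|x|^2/2}$, is log-convex. Mixtures of log-convex functions are log-convex by H\"older's inequality. Hence $\nabla^2\log f_v\ge-I$.

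Set
\[
N_l=K+Lq(F_l),\qquad\lambda_1=\eta N_l/B,\qquad\lambda_2=N_l/b,\qquad\Gamma'_v=\{e_v>\lambda_2\}.
\]
These regions define a separated procedure $\hat A'$. Its budget is $b$, because $\sum_{v\in F_l}\gamma_v(\Gamma'_v)\le q(F_l)/\lambda_2\le b/L$. The conditional probability that $v$ is active and detected by $\hat A$ satisfies
\[
\int_{\Gamma_v}e_v\,d\gamma_v\le\lambda_1\gamma_v(\Gamma_v)+\int_{\{\lambda_1<e_v\le\lambda_2\}}e_v\,d\gamma_v+\int_{\Gamma'_v}e_v\,d\gamma_v .
\]
We sum over $v$ and take expectations, using $\sum_l\mE_\pi q(F_l)=K$.

The first term contributes at most $\eta\sum_l\mE_\pi N_l/L=2\eta K$, and the last contributes $K\,\Pow(\hat A',\pi)$. The domain of the middle integral is covered by at most $1+\log(B/(b\eta))$ sets $\{r<f_v\le er\}$, each with $r\ge\lambda_1/q_v\ge\eta K/B>1$. By Lemma \ref{lem:lehec}, each set contributes at most $Cq_v/\sqrt{\log(\eta K/B)}$ to that integral. Summing and dividing by $K$ completes the proof.
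\end{proof}

\subsection{Optimal thresholds}

For $K\ge3$ and $c\ge0$, put
\[
z=\sqrt{\log K},\qquad\Delta(c)=\frac{\log(Lz/\alpha)}{z}+\sqrt{\frac{Lc}{z}} .
\]
For fixed $L$ and $\alpha$, this tends to zero when $K\to\infty$ and $c=o(z)$. It still does so if $L\to\infty$ slowly enough.

\begin{theorem}
\label{th:main}
In either Gaussian model, let $\Pi$ be a working prior. Then $\hat A_\Pi$ has level $\alpha$. For every prior $\pi$ with $K\ge3$ and every procedure $\hat B$ of level $\alpha$,
\[
\Pow_\eps(\hat B,\pi)\le\Pow(\hat A_\Pi,\pi)+\alpha+C\Delta\Big(\frac{R(\pi,\Pi)+1}K\Big).
\]
\end{theorem}
\begin{proof}
The level follows from Proposition \ref{prop:valid}. If $Lz^4>\sqrt K=e^{z^2/2}$, then $\log(Lz)>z^2/8$, so $\Delta>1/8$ and the inequality is trivial for $C\ge8$. Assume therefore that $Lz^4\le\sqrt K$ and $R<\infty$.

Apply Theorem \ref{th:reduce} with $\delta=1/z$. It gives a separated procedure with budget $B=Lz^3$. Next apply Proposition \ref{prop:shift} with $\eta=1/z$ and $b=\alpha e^{-u}$, where $u>0$; note that $\log(\eta K/B)\ge z^2/2$. Finally apply Theorem \ref{th:adapt}. Together these steps give
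\[
\Pow_\eps(\hat B,\pi)-\Pow(\hat A_\Pi,\pi)\le\alpha+\frac4z+C\,\frac{1+\log(Lz^4/\alpha)+u}{z}+\frac{2L(R+1)}{Ku}.
\]
Choose $u=\sqrt{zL(R+1)/K}$.
\end{proof}

\subsection{Unknown effect sizes}

The theorem tolerates a divergence of order $K$, and even somewhat more. This is enough to dispense with any model for the effect sizes. Let $Q$ be a probability distribution on the subsets of $V$. For $\theta\in\mathbb Z^V\setminus\{0\}$, put
\[
\Pi_Q(\theta)=Q(A(\theta))\prod_{v\in A(\theta)}(3\theta_v)^{-2},
\]
and give the remaining mass to $\theta=0$. Since $c_0=\sum_{i\ne0}(3i)^{-2}=0.3655\ldots<1/e$, we have $\Pi_Q(0)\ge Q(\emptyset)$ and $\mE_{\Pi_Q}e^{|A|}\le2$. Write $\hat A_Q$ for $\hat A_{\Pi_Q}$. Let $\pi_A$ be the law of $A$ under $\pi$, and define the mean logarithmic effect size by
\[
\Lambda(\pi)=\frac1K\,\mE_\pi\sum_{v\in A}\log(2+|\theta_v|)\ \ge\ \log 2 .
\]

\begin{corollary}
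\label{cor:Q}
In either Gaussian model,
\begin{equation}
\label{eq:R}
R(\pi,\Pi_Q)\le\KL(\pi_A\|Q)+6K\Lambda(\pi).
\end{equation}
Consequently, if $K\ge3$ and $\hat B$ has level $\alpha$,
\[
\Pow_\eps(\hat B,\pi)\le\Pow(\hat A_Q,\pi)+\alpha+C\Delta\Big(\frac{\KL(\pi_A\|Q)}K+\Lambda(\pi)\Big).
\]
\end{corollary}
\begin{proof}
Round each $\theta_v$ away from zero to an integer $\theta'_v$. This preserves $A$. Let $\pi'$ be the law of $\theta'$. Compare the joint law of $(\theta',U)$ under $\pi$ with the joint law of parameter and data under $\Pi_Q$. Data processing, the chain rule, convexity and \eqref{eq:klgauss} give
\[
R\le\KL(\pi'\|\Pi_Q)+\mE_\pi\|\theta-\theta'\|^2/2\le\KL(\pi'\|\Pi_Q)+K/2 .
\]
Since $\pi'(\theta')\le\pi_A(A(\theta'))$ and $|\theta'_v|\le1+|\theta_v|$,
\[
\KL(\pi'\|\Pi_Q)\le\KL(\pi_A\|Q)+2\,\mE_\pi\sum_{v\in A}\log(3+3|\theta_v|).
\]
The bound $2\log3+1/2\le4\log2$ gives \eqref{eq:R}. Now apply Theorem \ref{th:main}, noting that $1/K\le\Lambda(\pi)$.
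\end{proof}

\begin{remark}
\label{rem:pvalue}
For normal means, $e_v(x)=q_v\ell(x)/c_0$, where $\ell(x)=\sum_{i\ne0}(3i)^{-2}e^{ix-i^2/2}$ is even and increasing in $|x|$. So $\Gamma_v$ is a two-sided tail of probability at most $\alpha q_v/(Lq(F_l))$. Rule \eqref{eq:rule} with two-sided p-values therefore contains $\hat A_Q$. It also has budget $\alpha$, so it inherits all our guarantees.
\end{remark}

\section{Adapting to the unknown active cells}
\label{sec:cells}

It remains to choose $Q$. We will not need to estimate the number of active cells.

\subsection{Nested cells}

Let $V$ be the set of leaves of a rooted tree $T$ of depth at most $D\ge1$. The internal nodes are the cells, and a partition of $V$ corresponds to $D=2$. A cell $g$ has $n_g$ children. Given $A$, a node is \emph{active} if it is in $A$ or has a descendant in $A$. Let $c_g$ be the number of active children of $g$, and put
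\[
u(A)=\prod_{g\text{ active cell}}\binom{n_g}{c_g}^{-1}.
\]

Define $Q_T$ as follows. With probability $1/2$, take $A=\emptyset$. Otherwise activate the root. Each active cell $g$ then draws a number $c$ with probabilities
\[
\phi_g(c)=(1-h)h^{c-1}\quad(1\le c<n_g),\qquad\phi_g(n_g)=h^{n_g-1},\qquad h=\frac1{D+1},
\]
and activates $c$ of its children, chosen uniformly at random.

The tree is \emph{balanced} if all leaves have the same depth and $n_g$ depends only on the depth of $g$. Let $\mathfrak S$ be the group of permutations of $V$ induced by automorphisms of $T$. A procedure is \emph{symmetric} if relabeling the data by an element of $\mathfrak S$ relabels its output in the same way, in distribution.

\begin{theorem}
\label{th:tree}
In either Gaussian model, $\hat A_{Q_T}$ has level $\alpha$. If $\hat B$ has level $\alpha$ and $K\ge3$, then
\[
\Pow_\eps(\hat B,\pi)\le\Pow(\hat A_{Q_T},\pi)+\alpha+C\Delta\big(\log(2D)+\Lambda(\pi)\big)
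\]
in each of the following cases:
\begin{itemize}
\item[(i)] $T$ is arbitrary and $\pi_A(A)\le u(A)$ for all $A$;
\item[(ii)] $T$ is balanced and $\pi$ is invariant under $\mathfrak S$;
\item[(iii)] $T$ is balanced, $\hat B$ is symmetric, and $\pi$ is the point mass at any configuration $\theta$.
\end{itemize}
\end{theorem}

Case (i) covers every top-down mechanism in which each active cell decides in any way how many children to activate, and then chooses them uniformly. Case (iii) involves no randomness in the configuration. The numbers of active indices may vary freely from cell to cell, the effects may be unequal and of either sign, and $\hat B$ may be designed for exactly this pattern.

\begin{proof}
A nonempty $A$ has at most $D|A|$ active cells, and $\sum(c_g-1)=|A|-1$ over these cells. Since $\phi_g(c)\ge(1-h)h^{c-1}$ and $(1-h)^D\ge1/e$,
\[
Q_T(A)\ge\tfrac12\,\big(e(D+1)\big)^{-|A|}\,u(A).
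\]
This also holds for $A=\emptyset$. In case (i) it follows that
\begin{equation}
\label{eq:kltree}
\KL(\pi_A\|Q_T)\le\log2+K\big(1+\log(D+1)\big),
\end{equation}
and Corollary \ref{cor:Q} applies.

Suppose that $T$ is balanced, and order the children of each cell. We can relocate $A$ by choosing, at each active cell from the top down, which $c_g$ children will receive its active subtrees, keeping their order. Different choices give different sets, all in the orbit of $A$. The orbit thus has at least $1/u(A)$ elements. An invariant prior gives these elements equal mass, so (ii) implies (i).

For (iii), apply (ii) to the uniform prior on the orbit of $\theta$. The procedure $\hat A_{Q_T}$ is symmetric, because $Q_T$ is invariant and the marks are i.i.d. Both powers are therefore constant on the orbit.
\end{proof}

\begin{remark}[Computation]
For normal means and a given $S$, put $y_u=\ell(X_u)$ for $u\in S$ and $y_u=c_0$ otherwise. For $v\notin S$, the probability $q_v$ is proportional to $\partial Z/\partial y_v$, where $Z=\sum_AQ_T(A)\prod_{u\in A}y_u$. We have $Z=(1+Z_{\rm root})/2$, with $Z_u=y_u$ at the leaves and
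\[
Z_g=\sum_{c=1}^{n_g}\phi_g(c)\binom{n_g}{c}^{-1}s_c\big((Z_{g'})_{g'\text{ child of }g}\big),
\]
where $s_c$ is the $c$-th elementary symmetric polynomial. Each cell costs $O(n_g^2)$ operations, and all the derivatives are obtained at a constant multiple of the total cost \cite{BS}. Rule \eqref{eq:rule} thus needs $m$ evaluations of $\ell$ and $O(Lm(m+D))$ arithmetic operations.
\end{remark}

\subsection{Overlapping cells}

Let $G$ be any family of subsets of $V$. For $1\le J\le|G|$ and $\kappa\in(0,1]$, define a law $Q_{J,\kappa}$ by choosing $J$ distinct cells uniformly at random and making each index of their union active independently with probability $\kappa$. Put
\[
Q_G=\sum_{J=1}^{|G|}\sum_{i\ge1}\frac{Q_{J,2^{-i}}}{J(J+1)\,i(i+1)},
\]
with the remaining mass on $\emptyset$.

\begin{theorem}
\label{th:overlap}
In either Gaussian model, $\hat A_{Q_G}$ has level $\alpha$. Suppose that $\pi_A=Q_{J,\kappa}$ for some $J$ and $\kappa$, and that $K\ge3$. The effects may depend on $A$ in any way. For every $\hat B$ of level $\alpha$,
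\[
\Pow_\eps(\hat B,\pi)\le\Pow(\hat A_{Q_G},\pi)+\alpha+C\Delta\Big(\Lambda(\pi)+\frac{\log\big((J+1)\log_2(4m)\big)}{K}\Big).
\]
\end{theorem}
\begin{proof}
Let $i=\lfloor\log_2(1/\kappa)\rfloor+1$ and $\kappa'=2^{-i}\in[\kappa/2,\kappa)$. The divergence of the Bernoulli($\kappa$) law from the Bernoulli($\kappa'$) law is at most $\kappa\log2$. Conditioning on the chosen cells and using convexity, we get $\KL(Q_{J,\kappa}\|Q_{J,\kappa'})\le K\log2$. Since $3\le K\le\kappa m$, we have $i+1\le\log_2(4m)$. Therefore
\[
\KL(\pi_A\|Q_G)\le K\log2+2\log\big((J+1)\log_2(4m)\big),
\]
and Corollary \ref{cor:Q} applies.
\end{proof}

The error bound involves neither the amount of overlap nor the sizes of the cells.

\subsection{The role of erasure}

\begin{remark}
\label{rem:sharp}
Neither the term $\alpha$ nor the erasure can be omitted from Theorem \ref{th:tree}. Take normal means with $D=1$ and all $\theta_v$ equal to $\sqrt{2r\log m}$, where $1/2<r<1$. For fixed $L$ and $\alpha$, the error term tends to zero.

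Every coarse-to-fine procedure with budget $\alpha$ has vanishing power here. Indeed, for $r<r'<1$, at most $\alpha m^{r'}$ indices have $\gamma_v(\Gamma_v)>m^{-r'}$. The others are detected with vanishing probability by the Neyman--Pearson lemma, since $X_v$ is independent of $\Gamma_v$.

On the other hand, rejecting everything with probability $\alpha$ has level $\alpha$ and power $\alpha$, with or without erasure. Moreover, the adaptive Bonferroni rule $p_v\le\alpha/(2+2\#\{u:p_u>1/2\})$ has level $\alpha$ \cite{Guo}. Its threshold here is $m^{r-1+o_P(1)}$, whereas an active p-value is $m^{-r+o_P(1)}$. Without erasure, its power tends to one.
\end{remark}

The last rule gains by certifying that almost no hypothesis is null. Such an advantage cannot persist over a range of densities. For normal means, let $\pi_\rho$ be obtained from $\pi$ by retaining each effect independently with probability $\rho$. The next result compares procedures on the same distribution.

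\begin{corollary}
\label{cor:same}
For normal means and fixed $\alpha$, consider a sequence of problems as in Theorem \ref{th:tree}(ii) or Theorem \ref{th:overlap}. Suppose that $L\to\infty$ and that the error term of that theorem tends to zero. Let $\hat A$ be the corresponding procedure. Then
\[
\int_0^1\Big(\sup_{\FWER(\hat B)\le\alpha}\Pow(\hat B,\pi_\rho)-\Pow(\hat A,\pi_\rho)\Big)\,d\rho\le\alpha+o(1),
\]
and the integrand is nonnegative.
\end{corollary}
\begin{proof}
Write $\beta^*(\rho)$ for the supremum and $\beta(\rho)=\Pow(\hat A,\pi_\rho)$. We have $\beta^*\ge\beta$ because $\hat A$ has level $\alpha$. The function $\beta^*$ is measurable, being a supremum of polynomials.

The prior $\pi_\rho$ is of the same type as $\pi$, with the same $\Lambda$ and with $\rho K$ in place of $K$. Also, $\Pow_\eps(\hat B,\pi_\rho)=\Pow(\hat B,\pi_{(1-\eps)\rho})$. Hence, for each fixed $\rho>0$,
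\[
\beta^*((1-\eps)\rho)\le\beta(\rho)+\alpha+o(1).
\]
Integrate using bounded convergence, and note that $\int_0^1\beta^*((1-\eps)\rho)\,d\rho\ge\int_0^1\beta^*(\rho)\,d\rho-\eps$.
\end{proof}

\subsection{A worked example}

The preceding theorems do not require the optimal power to be known. As an illustration, we compute it in a case where the Bonferroni procedure has no power.

Take normal means with $m\to\infty$, and partition $V$ into cells of equal size $\nu=m^{a+o(1)}$. Each cell is active independently with probability $J\nu/m$, where $J=m^{j+o(1)}$. Each member of an active cell is active independently with probability $k/\nu$, and then has effect $\mu=\sqrt{2r\log m}$. The constants satisfy $a,j,k>0$ and $a+j<r<1$, and we assume that $(1-r)/(r-a)$ is not an integer. Let $n_0$ be the smallest integer above it, and put $\beta(k)=\mP(\mathrm{Poisson}(k)\ge n_0)$.

\begin{proposition}
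For fixed $\alpha$ and $L$, we have $\liminf\Pow(\hat A_{Q_T},\pi)\ge\beta((1-\eps)k)$. Every sequence of level-$\alpha$ procedures satisfies $\limsup\Pow(\hat B,\pi)\le\beta(k)+\alpha$.
\end{proposition}
\begin{proof}
For the lower bound, in fold $l$ select the cells having at least $n_0$ indices $u\in S_l(1)$ with $X_u>\mu-\sqrt\mu$. Let $W_l$ be their number. An inactive index exceeds this value with probability $m^{-r+o(1)}$. So, for a small $\eta>0$ and large $m$,
\[
\mE(\nu W_l\mid v\in A)\le m^{a+j+o(1)}+m^{1-n_0(r-a)+o(1)}\le m^{r-3\eta}.
\]
Test each member of $F_l$ in a selected cell by a one-sided test of size $\alpha m^{-\eta}/(L\nu W_l)$. This procedure is separated, with budget $\alpha m^{-\eta}$. Given $v\in A$, this size exceeds $m^{-r+\eta/2}$ with probability tending to one, and the number of active indices in $S_l(1)$ in the cell of $v$ is asymptotically Poisson with mean $(1-\eps)k$. The power is thus at least $\beta((1-\eps)k)-o(1)$. By \eqref{eq:R} and \eqref{eq:kltree}, $R=O(K\log\log m)$. Theorem \ref{th:adapt} shows that $\hat A_{Q_T}$ loses only $O(\log\log m/\log m)$ of this power.

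For the upper bound, let $\pi'$ have $k'=k/(1-\eps)$ in place of $k$, and put $K'=Jk'$ and $\kappa=k'/\nu$. Theorem \ref{th:reduce} gives a separated $\hat A$ with bounded budget $B$ such that
\[
\Pow(\hat B,\pi)=\Pow_\eps(\hat B,\pi')\le\Pow(\hat A,\pi')+\alpha+2\delta .
\]
Compute $e_v$ under $\pi'$ with $S=S_l(1)$. Splitting each region according to the size of $e_v$ gives, for any $\eta>0$,
\[
\Pow(\hat A,\pi')\le Bm^{-\eta}+\mP_{\pi'}\big(e_v(X_v)>K'm^{-\eta}\mid v\in A\big).
\]
Let $g$ be the cell of $v$. By Bayes' formula, for large $m$,
\[
e_v(X_v)\le\frac{2K'}m\,e^{\mu X_v-\mu^2/2}\prod_{u\in g\cap S}\big(1-\kappa+\kappa e^{\mu X_u-\mu^2/2}\big).
\]
Given $v\in A$, the exponential outside the product is $m^{r+o_P(1)}$. Each active $u$ contributes a factor $m^{r-a+o_P(1)}$, and the product over the inactive $u$ has mean one. Since $(n_0-1)(r-a)+r<1$, the probability above is, for small $\eta$, at most $\mP(|A\cap g\cap S|\ge n_0\mid v\in A)+o(1)$. This tends to $\beta(k)$. Finally let $\delta\to0$.
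\end{proof}

\section{Discussion}

For the independent Gaussian models studied here, and up to erasure and the term $\alpha$, no procedure can make asymptotically better use of clustering than a coarse step followed by a Bonferroni test. The coarse step does not need the number of active cells, and it does not need the cells to be disjoint. What it needs is a law $Q$ that describes the active set with an excess code length of $o(\sqrt{\log K})$ per active index. Corollary \ref{cor:Q} applies to any other structure for which such a law can be found.

The results have several limitations. FWER control is exact, but the error term in the power comparison decays at best like $(\log K)^{-1/4}$. It gives no numerical guarantee for a study with a few dozen active variants, where the factor $L$ in \eqref{eq:rule} may matter. In regression, erased effects become noise, so erasure is a small perturbation only when $\eps\|\theta\|^2/n$ is small. We have given an efficient algorithm only for normal means on a tree.

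Finally, we have assumed that inactive coordinates are independent of the other data. Each $X_v$ may represent a block of dependent variables in Section \ref{sec:np}, but inference on individual variants under linkage disequilibrium is not covered. Erasing a variant then transfers part of its effect to its neighbors, and the appropriate form of the comparison remains to be found.

\end{document}
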